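# Multi-class hinge Kantorovich–Rubinstein duality and a sharp robustness guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz classifier comes with a certified radius against adversarial perturbations. Serrurier et al. showed that, for two classes, training such a classifier with the hinge Kantorovich–Rubinstein (hKR) loss is dual to a transport problem. We extend this duality to any number of classes and to any convex nonincreasing loss of the multi-class certified radius. The transport problem still has only two marginals. For absolutely continuous Euclidean data with deterministic labels, the hKR transport problem is solved by an involution that follows the gradient of the classifier.

The duality also compares the classifier with the best possible defense. With hinge weight $\lambda$ and margin $m$, every hKR minimizer has certified accuracy at radius $m$ at least $\frac{1+\lambda}{2+\lambda}(1-2R^*_m)$. Here $R^*_m$ is the least adversarial risk of any classifier, randomized ones included. This bound is sharp, and we obtain the sharp bound for every convex margin loss.

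## 1 Introduction

Small changes to an input can alter the decision of a neural network, so critical applications call for certificates. Lipschitz scores provide one at no extra cost: the gap between the two largest scores gives a radius within which the decision is constant. It remains to understand what a training loss does to these radii, and how far the result is from the most robust classifier.

Three lines of work bear on this question. The first began with Serrurier et al. [1], who introduced the hKR loss and gave its transport dual for two classes. That theorem belongs to the duality theory of unbalanced transport [4, 5]. For more classes, [1] adds up independent one-vs-all problems, whose objective is not the certified radius of the final classifier. Béthune et al. [2, Appendix E] therefore defined a multi-class hKR loss from the radius itself. We know of no earlier transport dual for it, and the geometric theory in [3] is also binary.

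The second line computes the least adversarial risk of unconstrained classifiers. This is a transport problem for two classes [6, 7] and a multimarginal problem in general [8, 9]. The third line obtains large margins by deleting a vertex cover of the conflicting examples [10]. Neither of these two lines bounds the robustness of the minimizer of a convex loss over Lipschitz scores.

In this paper we prove that the multi-class hKR problem is dual to a single transport of the data onto itself, in which every example must change label. The reason is that the achievable certified radii are described by constraints on pairs of examples. We then construct a transport map and derive a robustness guarantee that depends on neither the dimension nor the number of classes. To our knowledge, this guarantee is new even for two classes.

Several ideas are borrowed. We use McShane's extension formula [11] and the usual conjugate computation of unbalanced transport. Eppstein [12] studied a finite analogue of our duality, between the radii of disjoint balls and cycle covers. Involutions appear in symmetric transport in the work of Ghoussoub and Moameni [13]. Our factor two comes from the primal-dual analysis of vertex cover [14].

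Section 2 recalls the binary theorem and shows on a toy dataset that its one-vs-all extension can fail completely. Section 3 states the duality and its consequences. Section 4 examines other constraints on the scores and other losses. The discrete case and all proofs are in the appendix.

## 2 Certified radius and one-vs-all Kantorovich–Rubinstein classifier

Let $(\Omega,d)$ be a compact metric space, let $q\ge2$, and set $S=\Omega\times\{1,\dots,q\}$. We write examples as $s=(x,y)$ and $s'=(x',y')$. The data follow a probability measure $P$ on $S$, with class priors $p_k$ and class laws $P_k$. For scores $f\in\mathcal F:=\mathrm{Lip}_1(\Omega)^q$, the *margin* is
$$M_f(x,y)=\tfrac12\Big(f_y(x)-\max_{k\ne y}f_k(x)\Big).$$
It is 1-Lipschitz in $x$. If $M_f(x,y)\ge\varepsilon$, then $\arg\max_k f_k$ equals $y$ on the open ball of radius $\varepsilon$ around $x$. We call $P(M_f\ge\varepsilon)$ the *certified accuracy* at radius $\varepsilon$.

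A randomized classifier is any map $h$ from $\Omega$ to the probability vectors in $\mathbb R^q$. Its adversarial error and the least adversarial risk are
$$e_h(x,y)=\sup_{z:\,d(x,z)<\varepsilon}\big(1-h_y(z)\big),\qquad R^*_\varepsilon=\inf_h\int e_h\,dP .$$
The function $e_h$ is lower semicontinuous, hence measurable. No certified accuracy exceeds $1-R^*_\varepsilon$.

For labels $Y=\pm1$ with priors $p$ and $1-p$, and for $\lambda,m>0$, the binary hKR loss of a scalar function is
$$\mathcal L^{\rm bin}(f)=\mathbb E_{P_-}f-\mathbb E_{P_+}f+\lambda\,\mathbb E\,(m-Yf(X))_+ .$$
The duality theorem of [1], stated there for $m=1$, takes the form
$$\sup_{f\in \mathrm{Lip}_1(\Omega)}-\mathcal L^{\rm bin}(f)=\inf_\gamma\int (d-2m)\,d\gamma+2m. \tag{1}$$
Here $\gamma$ is a positive measure on $\Omega^2$. Its first marginal lies between $P_+$ and $(1+\lambda p)P_+$, and its second between $P_-$ and $(1+\lambda(1-p))P_-$.

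We have corrected the signs and normalization of [1, Theorem 2]. For two equally likely points at distance $D\ge2$, the two sides printed there equal $D$ and $D/2$. The objective in (1) is the one used in the proof of Proposition 2 of that paper, and (1) follows from Theorem 2 below.

The multi-class method of [1] takes each $f_k$ to minimize $\mathcal L^{\rm bin}$ for class $k$ against the rest.

**Proposition 1 (One-vs-all can certify nothing).** *Let $q\ge4$. In $\mathbb R^{q-1}$, place class $k<q$ at $x_k=\sqrt2\,m\,\mathbf e_k$ with mass $1/(q+1)$, and class $q$ at the origin with mass $2/(q+1)$. Let $\Omega$ be the convex hull of these points. Then $R^*_m\le 2/(q+1)$, but for every $\lambda>0$, every one-vs-all minimizer has certified accuracy $0$ at radius $m$.*

## 3 Multi-class hinge regularized Kantorovich–Rubinstein classifier

### 3.1 Definitions and primal transportation problem

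Let $\ell_1,\dots,\ell_q:\mathbb R\to\mathbb R$ be convex and nonincreasing. We minimize
$$\mathcal L(f)=\int \ell_y\big(M_f(x,y)\big)\,dP(x,y)$$
over $\mathcal F$. The *multi-class hKR loss* is the case
$$\ell_k(r)=-w_kr+\lambda(m-r)_+,\qquad w_k,\lambda,m>0, \tag{2}$$
and we set $\bar w=\sum_kp_kw_k$. For $q=2$ and $w_k=1/p_k$, it equals $\mathcal L^{\rm bin}\big((f_1-f_2)/2\big)$.

Let $\Gamma=\{(s,s')\in S^2:y\ne y'\}$, and write $d$ for $d(x,x')$ on $\Gamma$. We call $f\in\mathcal F$ *reduced* if, at each $x$, one score equals some $\rho(x)\ge0$ and all the others equal $-\rho(x)$. In that case $M_f(x,k)=f_k(x)$ for all $k$.

**Lemma 1 (Achievable margins).**

*(a) Every $f\in\mathcal F$ satisfies $M_f(s)+M_f(s')\le d(x,x')$ on $\Gamma$.*

*(b) Let $r$ be a bounded function on a subset of $S$, with $r(s)+r(s')\le d(x,x')$ whenever $y\ne y'$. Then some $f\in\mathcal F$ satisfies $M_f\ge r$ on that subset.*

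*(c) For every $f\in\mathcal F$ there is a reduced $\tilde f\in\mathcal F$ with $M_{\tilde f}\ge M_f$.*

The margins in this lemma may be negative, so the classes need not be separable.

Let $\alpha_k=\lim_{t\to\infty}-\ell_k(t)/t$ and $\beta_k=\lim_{t\to\infty}\ell_k(-t)/t\in[0,\infty]$. We use the convention $0\cdot\infty=0$.

**Theorem 1 (Solution existence).** *Suppose that*
$$p_k\alpha_k<\sum_{j\ne k}p_j\beta_j\qquad\text{for all }k. \tag{H}$$
*Then $\mathcal L$ has a reduced minimizer in $\mathcal F$.*

For the loss (2) with $w_k=1/p_k$, condition (H) always holds. With $w_k=1$, it says that every prior is below $(1+\lambda)/(2+\lambda)$.

A *plan* is a finite positive measure $\pi$ on $\Gamma$ that is invariant under exchanging $s$ and $s'$, and whose marginal has the form $\theta P$. We call $\theta$ its *density*. Set $\psi_k(\theta)=\sup_{r\in\mathbb R}\{-\theta r-\ell_k(r)\}$.

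**Theorem 2 (Duality).** *For every $q\ge2$ and every $P$,*
$$\sup_{f\in\mathcal F}-\mathcal L(f)=\min_{\pi\ \mathrm{plan}}\ \frac12\int_\Gamma d\,d\pi+\int_S\psi_y(\theta)\,dP, \tag{3}$$
*where both sides may be $+\infty$. A score $f$ and a plan $\pi$ are both optimal if and only if*
$$M_f(s)+M_f(s')=d(x,x')\quad\pi\text{-a.e.},\qquad -\theta(s)\in\partial\ell_y(M_f(s))\quad P\text{-a.e.} \tag{4}$$
*For the hKR loss, with $\min\emptyset=+\infty$,*
$$\sup_{f\in\mathcal F}-\mathcal L(f)=\min_{\pi:\ w_y\le\theta\le w_y+\lambda}\ \frac12\int_\Gamma(d-2m)\,d\pi+m\bar w. \tag{5}$$

For a plan admissible in (5), the second condition in (4) says that $\theta=w_y+\lambda$ where $M_f<m$, and $\theta=w_y$ where $M_f>m$. When $q=2$, a plan is the sum of a measure $\gamma$ and its transpose, and (5) with $w_k=1/p_k$ becomes (1).

### 3.2 Classification and geometrical properties

Proposition 1 of [1] obtains a unit gradient by assuming that the optimal plan itself has a Lebesgue density. The binary link between gradients and counterfactuals is developed in [3]. The next theorem covers all $q$ and makes no assumption on the plan.

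When the class laws are mutually singular, the label is almost surely a Borel function $y(x)$, and we identify $s$ with $x$. For a given $f$, we then write $M(x)=M_f(x,y(x))$, and $v(x)$ for the gradient of $M_f(\cdot,y(x))$ at $x$.

**Theorem 3 (Transport involution).** *Let $\Omega\subset\mathbb R^n$ be compact and convex, with the Euclidean distance. Suppose that the class laws are absolutely continuous and mutually singular. Take the hKR loss and assume (H). Then (5) has an optimal plan $(\mathrm{id},T)_\#(\theta P)$, where almost surely*
$$T(T(x))=x,\qquad y(T(x))\ne y(x).$$
*Every minimizer $f$ satisfies, almost surely,*
$$\|v(x)\|=1,\qquad T(x)=x-\big(M(x)+M(T(x))\big)\,v(x).$$
*For almost every $x$ with $M(x)>0$ and $M(T(x))>0$, the certificate is exact: the point $x-tv(x)$ is adversarial for $M(x)<t\le M(x)+M(T(x))$.*

Each example thus has one counterfactual in another class, and the relation is mutual.

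For the rest of this section, $\Omega$ is a compact convex subset of a normed space.

**Theorem 4 (Sharp robustness guarantee).** *Let all $\ell_k$ equal $\ell$, and let $\varepsilon>0$. Define, with one-sided derivatives,*
$$a=-\ell'_+(-\varepsilon),\qquad b=-\ell'_-(\varepsilon),\qquad c=-\ell'_+(\varepsilon),$$
*so that $a\ge b\ge c\ge0$. Suppose that $b>0$. Every minimizer $f$ of $\mathcal L$ satisfies*
$$P(M_f\ge\varepsilon)\ \ge\ \frac{b-(a+b)R^*_\varepsilon}{b+c}. \tag{6}$$
*In particular, for the hKR loss with $w_k=1$,*
$$P(M_f\ge m)\ \ge\ \frac{1+\lambda}{2+\lambda}\,\big(1-2R^*_m\big). \tag{7}$$
*The bound is sharp. For each $R\in[0,b/(a+b)]$, there are balanced, finitely supported two-class problems on an interval, with $R^*_\varepsilon\le R$, having minimizers whose certified accuracy tends to $(b-(a+b)R)/(b+c)$. In the case (7), these problems can be chosen so that all minimizers have the same margins on the data.*

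This singles out the shape of the hKR loss. A loss that is differentiable at $\varepsilon$ cannot guarantee certified accuracy above $1/2$ at that radius, even when $R^*_\varepsilon=0$. For a given ratio $c/b$, the guarantee is best when $a=b$, that is, when the loss is affine on $[-\varepsilon,\varepsilon]$. No loss in the theorem guarantees more than $1-2R^*_\varepsilon$, and hKR approaches this value as $\lambda\to\infty$.

The examples with $R=0$ have classes more than $2m$ apart. Hence the vanishing of the hinge term asserted in [1, Proposition 2] fails in general, and (7) is its sharp replacement.

The next statement allows arbitrary weights, including those of [1], and inexact training.

**Proposition 2 (Approximate minimizers).** *Take the loss (2). If $f\in\mathcal F$ and $\delta=\mathcal L(f)-\inf_{\mathcal F}\mathcal L$ is finite, then for all $t>0$,*
$$P(M_f\le m-t)\le 2R^*_m+\frac{\bar w+\delta/t}{\lambda}.$$
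*In particular, a minimizer satisfies $P(M_f<m)\le2R^*_m+\bar w/\lambda$.*

**Corollary 1 (Finite samples).** *Take $w_k=1$ and $N$ independent examples. If all empirical class frequencies are below $\frac{1+\lambda}{2+\lambda}$, let $\hat f$ be a measurably chosen empirical hKR minimizer. Otherwise, let $\hat f$ be constant, with margin $m$ for the majority class. If $\Omega$ has a Borel partition into $K$ cells of diameter at most $t<m$, then*
$$\mathbb E\,P(M_{\hat f}\ge m-t)\ \ge\ \frac{1+\lambda}{2+\lambda}(1-2R^*_m)-\sqrt{K/N}.$$

## 4 Architecture

### 4.1 Separate and joint Lipschitz constraints

For Euclidean inputs, $\mathcal F$ can be approximated by $q$ separate norm-constrained GroupSort networks [15, Corollary 4.1]. The excess loss $\delta$ in Proposition 2 can therefore be made arbitrarily small with such networks.

A common alternative [16] makes the whole score vector $g$ 1-Lipschitz into Euclidean $\mathbb R^q$. Call this class $\mathcal G$. Its certificate is $C_g=\sqrt2\,M_g$. It is remarked in [1] that the two certificates cannot be compared directly. For the function classes, Lemma 1 gives an exact comparison.

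**Proposition 3 (Price of the joint constraint).** *Let $\kappa=\sqrt{2(q-1)/q}$. For each $g\in\mathcal G$, some $f\in\mathcal F$ has $M_f\ge C_g$. For each $f\in\mathcal F$, some $g\in\mathcal G$ has $C_g\ge M_f/\kappa$. The constant $\kappa$ is optimal, even for the comparison of the best mean certificates.*

### 4.2 Other multi-class losses

Consider a loss $\Lambda\big(((f_y-f_k)/2)_{k\ne y}\big)$, where $\Lambda:\mathbb R^{q-1}\to\mathbb R$ is convex, symmetric and nonincreasing in each variable. Suppose that its two-class restriction $\ell(r)=\lim_{t\to\infty}\Lambda(r,t,\dots,t)$ is finite and strictly decreasing.

For a finitely supported positive measure $\mu$ on $S$, let $V_\Lambda(\mu)=\sup_{f\in\mathcal F}-\int\Lambda\,d\mu$. Define $V_\ell$ in the same way from $\ell(M_f)$. We call $\Lambda$ *pairwise* if, for all such $\mu$,
$$V_\Lambda(\mu)=\inf\Big\{\sum_iV_\Lambda(\mu_i):\ \mu=\sum_i\mu_i,\ \text{each }\mu_i\ge0\text{ has at most two atoms}\Big\},$$
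with finite sums. Since $V_\Lambda$ is subadditive, any transport formula that splits the data into pairs and prices each pair separately implies this identity.

**Proposition 4 (Converse).** *The loss $\Lambda$ is pairwise if and only if*
$$\Lambda(r,\dots,r)=\ell(r)\quad\text{and}\quad\Lambda(-r,0,\dots,0)=\ell(-r)\qquad\text{for all }r\ge0. \tag{8}$$
*In that case $V_\Lambda=V_\ell$.*

Within this family, Theorem 2 therefore accounts for every two-marginal duality. Softmax cross-entropy has none when $q\ge3$, because $\Lambda(0)=\log q$ and $\ell(0)=\log2$.

## 5 Conclusion and future works

The hKR duality holds for any number of classes once the loss is applied to the certified radius. It provides a transport map between the classes, and it bounds the certified error by twice the least adversarial risk, up to a term of order $1/\lambda$. These results concern the full class of Lipschitz scores. We have not bounded the excess loss of a fixed architecture, in particular one with a shared backbone. We also leave open whether the factor two holds for minimizers over $\mathcal G$.

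## Appendix A. Optimal transportation: discrete case

For $N$ equally weighted examples, problem (5) minimizes $\frac12\sum_{i,j}\Pi_{ij}(d(x_i,x_j)-2m)$ over symmetric matrices $\Pi\ge0$. The entry $\Pi_{ij}$ vanishes when $y_i=y_j$, and the $i$-th row and column sums lie in $[w_{y_i}/N,(w_{y_i}+\lambda)/N]$. Symmetry can be dropped, since $(\Pi+\Pi^\top)/2$ satisfies the same constraints at the same cost. This is one minimum-cost flow problem on $O(N)$ nodes, whatever the value of $q$.

The factor two is also a computational barrier when $q$ is part of the input. Given a graph, assign each vertex its own class and its edge-incidence vector, padded with private coordinates so that all vectors have $\Delta$ ones. Adjacent vertices are then at distance $\sqrt{2\Delta-2}$, and the others at distance $2\varepsilon:=\sqrt{2\Delta}$. By Lemma 1, the sets that can be certified at radius $\varepsilon$ are exactly the independent sets. Minimizing the certified error is therefore minimum vertex cover. Under the Unique Games Conjecture, approximating it within any constant below two is NP-hard [17].

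## Appendix B. Theorem proofs

### B.1 Proof of Lemma 1

(a) For $y\ne y'$,
$$2M_f(s)+2M_f(s')\le f_y(x)-f_{y'}(x)+f_{y'}(x')-f_y(x')\le2d(x,x').$$

(b) Extend $r$ to $S$ by the value $-\sup|r|$. The pair inequalities still hold. Define the 1-Lipschitz functions
$$f_k(x)=\sup_{z\in\Omega}\{r(z,k)-d(x,z)\}.$$
Taking $z=x$ gives $f_y(x)\ge r(x,y)$. The pair inequalities give $f_k(x)\le-r(x,y)$ for $k\ne y$. Hence $M_f\ge r$.

(c) Set $\rho=\max_kM_f(\cdot,k)\ge0$ and $\tilde f_k=\max\{M_f(\cdot,k),-\rho\}$. These functions are 1-Lipschitz. At each $x$, one margin equals $\rho(x)$, and the others are at most $-\rho(x)$ by (a) with $x'=x$. So $\tilde f$ is reduced, and $M_{\tilde f}(x,k)=\tilde f_k(x)\ge M_f(x,k)$. ∎

### B.2 Proof of Theorem 1

By Lemma 1(c), there is a minimizing sequence of reduced scores. Fix $x_0\in\Omega$ and let $D=\operatorname{diam}\Omega$. If $f$ is reduced and $f_k(x_0)=\rho(x_0)=t$, then $f_k\le t+D$ and $f_j\le D-t$ for $j\ne k$. Therefore
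$$\mathcal L(f)\ge p_k\ell_k(t+D)+\sum_{j\ne k}p_j\ell_j(D-t).$$
By (H), the right side tends to $+\infty$ with $t$. The minimizing sequence is thus uniformly bounded, and the Arzelà–Ascoli theorem gives a uniformly convergent subsequence. Its limit minimizes $\mathcal L$, and Lemma 1(c) gives a reduced minimizer. ∎

### B.3 Proof of Theorem 2

Let $\mathcal C(\pi)$ be the objective on the right of (3). It is well defined because $\psi_k\ge-\ell_k(0)$. By symmetry, every bounded measurable $u$ satisfies
$$\tfrac12\int\big(u(s)+u(s')\big)\,d\pi=\int u\,\theta\,dP. \tag{9}$$
Taking $u=M_f$ gives
$$\mathcal L(f)+\mathcal C(\pi)=\frac12\int\big(d-M_f(s)-M_f(s')\big)d\pi+\int\big(\ell_y(M_f)+\theta M_f+\psi_y(\theta)\big)dP. \tag{10}$$
Both integrands are nonnegative, by Lemma 1(a) and the definition of $\psi_y$. They vanish almost everywhere exactly when (4) holds. This proves "$\le$" in (3), and settles the case $I:=\inf_{\mathcal F}\mathcal L=-\infty$. When $I$ is finite, it remains to find a plan with $\mathcal C(\pi)=-I$.

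By Lemma 1(a,b) and the monotonicity of the $\ell_k$,
$$I=\inf\Big\{\int\ell_y(r)\,dP:\ r\in C(S),\ \ \tfrac12\big(r(s)+r(s')-d\big)\le0\text{ on }\Gamma\Big\}.$$
We apply the Lagrange duality theorem [18, §8.6, Theorem 1]. It concerns a convex program of finite value whose convex constraint takes values in an ordered normed space. If some point maps into the interior of the negative cone, then there is a positive continuous multiplier for which the infimum of the Lagrangian equals the value.

Here the ordered space is $C(\Gamma)$, with $\Gamma$ compact, and $r\equiv-1$ is such a point. The multiplier is a finite positive measure $\pi$ on $\Gamma$. The constraint is symmetric, so we may symmetrize $\pi$. Writing $\pi_1$ for its marginal, we get
$$I=\inf_{r\in C(S)}\Big\{\int\ell_y(r)\,dP+\int r\,d\pi_1\Big\}-\frac12\int d\,d\pi. \tag{11}$$

Every bounded Borel function is a $(P+\pi_1)$-a.e. limit of uniformly bounded continuous functions. So the infimum in (11) may be taken over bounded Borel $r$. If $P(E)=0<\pi_1(E)$, then $r=-t\mathbf 1_E$ with $t\to\infty$ would give $I=-\infty$. Hence $\pi_1=\theta P$ for some $\theta$, and $\pi$ is a plan.

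Take increasing finite sets $Q_j\ni0$ with union $\mathbb Q$. Let $r_j(s)$ be the least minimizer of $\ell_y(r)+\theta(s)r$ over $r\in Q_j$. Then $r_j$ is bounded and Borel. The minimum values are at most $\ell_y(0)$ and decrease to $-\psi_y(\theta(s))$. By monotone convergence, the infimum in (11) equals $-\int\psi_y(\theta)\,dP$. Thus $\mathcal C(\pi)=-I$, which proves (3), and (10) then gives (4).

For the loss (2), $\psi_k(\theta)=-m(\theta-w_k)$ on $[w_k,w_k+\lambda]$, and $\psi_k=+\infty$ elsewhere. Since $\int\theta\,dP=\pi(\Gamma)$, this gives (5). ∎

### B.4 Proof of Theorem 3

We use the solution of Monge's problem in the following form [19, §3.1, Theorem 3.18]. Let $\mu,\nu$ have equal finite mass on $\Omega$, with $\mu$ absolutely continuous. Among the couplings that minimize $\int\|x-x'\|$, exactly one minimizes $\int\|x-x'\|^2$, and it is induced by a map. If $\nu$ is also absolutely continuous, uniqueness shows that the transposed coupling is induced by a map too.

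**Step 1: gradients.** Let $f$ be any minimizer and $\pi$ any optimal plan. Since $\theta\ge\min_kw_k>0$, the marginal of $\pi$ has the same null sets as $P$.

For $\pi$-almost every pair, the labels are $y=y(x)$ and $y'=y(x')$, so $x\ne x'$. Also, $x$ is interior to $\Omega$, and $M_f(\cdot,y)$ is differentiable at $x$ by Rademacher's theorem. By Lemma 1(a) and (4), the function $z\mapsto M_f(z,y)-\|z-x'\|$ is maximal at $x$. Using also the symmetry of $\pi$, we obtain
$$v(x)=\frac{x-x'}{\|x-x'\|}=-v(x'),\qquad x'=x-\big(M(x)+M(x')\big)v(x). \tag{12}$$
Moreover,
$$M_f(x-tv(x),y)=M(x)-t\qquad(0\le t\le\|x-x'\|). \tag{13}$$
Here "$\ge$" is the Lipschitz property and "$\le$" is Lemma 1(a).

Once $T$ is constructed, (12) and (13) give all the assertions about $f$. We also note that $M\ne0$ almost surely, because the gradient of a Lipschitz function vanishes almost everywhere on a level set.

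**Step 2: splitting into two-sided problems.** Now take $f$ reduced, so that $|f_k(x)|=\rho(x)=|M(x)|$ for all $k$. Set $o(x)=x-M(x)v(x)$. By (12), $o(x')=o(x)$ for $\pi$-almost every pair.

Call a label $k$ *straight at $x$* if $t\mapsto f_k(o(x)+tv(x))$ is defined and affine with slope $\pm1$ near $t=0$. Equivalently, for some integer $j\ge1$, the two points $o(x)\pm v(x)/j$ lie in $\Omega$ and the values of $f_k$ there differ by $2/j$. This is a Borel condition. Let $i(x)$ be the least straight label, or $1$ if there is none. It depends only on $o(x)$ and $\pm v(x)$, so $i(x')=i(x)$ for $\pi$-almost every pair.

Define $\sigma(x)=f_{i(x)}(x)/M(x)\in\{\pm1\}$. We claim that $\sigma(x')=-\sigma(x)$ for $\pi$-almost every pair. Since $M(x)+M(x')>0$, there are two cases.

- *The margins have opposite signs.* Then $\|x-x'\|<\rho(x)+\rho(x')$. Each $f_k$ is 1-Lipschitz, so it has the same sign at $x$ and $x'$. The claim follows.
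- *Both margins are positive.* Consider the points $o(x)+tv(x)$ with $-M(x')\le t\le M(x)$. By (13), applied from both ends, $f_y=t$ and $f_{y'}=-t$ there. As $f$ is reduced, all other scores equal $-|t|$. The straight labels are thus exactly $y$ and $y'$. So $f_{i(x)}$ has opposite signs at $x$ and $x'$, and the claim follows.

Let $A_k=\{i=k,\ \sigma=1\}$ and $B_k=\{i=k,\ \sigma=-1\}$. These sets partition the data up to a null set, and $\pi$ is concentrated on the sets $A_k\times B_k$ and their transposes.

**Step 3: construction of $T$.** The restriction of $\pi$ to $A_k\times B_k$ couples $\theta P|_{A_k}$ with $\theta P|_{B_k}$. Almost everywhere for this coupling,
$$f_k(x)-f_k(x')=M(x)+M(x')=\|x-x'\|. \tag{14}$$
Since $f_k$ is 1-Lipschitz, the coupling is optimal for the distance cost, and every optimal coupling of the same measures satisfies (14). Choose such a coupling $\gamma_k$ that is induced by maps in both directions.

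We check that $\gamma_k$ joins different labels. Suppose that a pair in $A_k\times B_k$ satisfies (14) and has a common label $j$. Then
$$f_j(x)+f_j(x')=\|x-x'\|\ge|f_j(x)-f_j(x')|.$$
So both margins are nonnegative, hence positive. Label $j$ then wins at both points, and $f_k$ has the same sign at both. This contradicts $f_k(x)=M(x)>0$ and $f_k(x')=-M(x')<0$.

Therefore $\sum_k(\gamma_k+\gamma_k^\top)$ is a plan with the same density and cost as $\pi$. The sets $A_k,B_k$ are pairwise disjoint, so this plan is induced by a map $T$. Its symmetry gives $T\circ T=\mathrm{id}$ almost surely. ∎

### B.5 Proof of Theorem 4

**The bound.** Fix a randomized classifier $h$ and write $e=e_h$. If $y\ne y'$ and $d(x,x')<2\varepsilon$, the midpoint $z$ of $x$ and $x'$ gives
$$e(s)+e(s')\ge2-h_y(z)-h_{y'}(z)\ge1. \tag{15}$$
Let $\pi$ be an optimal plan, put $r=M_f$, and define
$$u=\begin{cases}1-e&\text{if }r\le-\varepsilon,\\ 1-2e&\text{if }-\varepsilon<r<\varepsilon,\\ -e&\text{if }r=\varepsilon,\\ -1&\text{if }r>\varepsilon.\end{cases}$$
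Primes will denote values at $s'$. We claim that $u+u'\le0$ on every pair of $\Gamma$ with $r+r'=d$. Assume $r\le r'$. The claim is immediate if $r'>\varepsilon$ or if $r=r'=\varepsilon$. Otherwise $d<2\varepsilon$, so (15) applies.

- If $r'=\varepsilon$, then $u+u'\le1-e-e'\le0$.
- If $r'<\varepsilon$, then $r\ge-r'>-\varepsilon$, and $u+u'=2-2e-2e'\le0$.

By (4) and (9), it follows that $\int u\theta\,dP\le0$.

Condition (4) also bounds the density. We have $\theta\ge b$ where $r<\varepsilon$, and $\theta\le a$ where $r>-\varepsilon$. We have $\theta\le b$ where $r=\varepsilon$, and $\theta\le c$ where $r>\varepsilon$. In each of the four cases defining $u$, these bounds give
$$u\theta\ \ge\ b\,\mathbf 1_{r<\varepsilon}-c\,\mathbf 1_{r\ge\varepsilon}-(a+b)e.$$
Integrating yields $0\ge b-(b+c)P(r\ge\varepsilon)-(a+b)\int e\,dP$. Taking the infimum over $h$ proves (6). For (7), take $\varepsilon=m$, $a=b=1+\lambda$ and $c=1$.

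**Sharpness.** Put $\vartheta=-\ell'_+$. A *block* with margins $(r,r')$ consists of two differently labelled points $s,s'$ on the line, at distance $r+r'$. Their masses are $Z\vartheta(r')$ and $Z\vartheta(r)$ respectively, for some $Z>0$. The plan with mass $Z\vartheta(r)\vartheta(r')$ on each orientation of the pair has density $\vartheta(r)$ at $s$ and $\vartheta(r')$ at $s'$.

For $0<\eta<\varepsilon/4$, use the two types of block
$$\text{I}:\ (\varepsilon-\eta,\ \varepsilon+2\eta),\qquad \text{II}:\ (-\varepsilon+2\eta,\ \varepsilon-\eta).$$
Take two copies of each with the labels exchanged, so that the classes are balanced. Leave gaps of at least $3\varepsilon$ between blocks. Give total mass $1-\tau$ to type I and $\tau$ to type II, omitting a type of mass zero.

The prescribed margins satisfy the hypothesis of Lemma 1(b), so some $f$ has at least these margins. By Lemma 1(a), it has exactly these margins. Then (4) holds for the sum of the block plans, and $f$ is a minimizer.

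Let $a_\eta=\vartheta(-\varepsilon+2\eta)$, $b_\eta=\vartheta(\varepsilon-\eta)$ and $c_\eta=\vartheta(\varepsilon+2\eta)$. These tend to $a,b,c$ as $\eta\to0$. After the first point of each type II block is removed, differently labelled points are more than $2\varepsilon$ apart. Only the second points of type I blocks are certified. Hence
$$R^*_\varepsilon\le\frac{\tau b_\eta}{a_\eta+b_\eta},\qquad P(M_f\ge\varepsilon)=\frac{(1-\tau)b_\eta}{b_\eta+c_\eta}.$$
Choose $\tau=\min\{1,R(a_\eta+b_\eta)/b_\eta\}$ and let $\eta\to0$. The certified accuracy tends to $(b-(a+b)R)/(b+c)$.

**Uniqueness of the margins for hKR.** Add a third point to each block, keeping the gaps between blocks. It lies beyond $s'$ at distance $r'+m$, carries the label of $s$, and has margin $m$ and small mass $\nu$. Join it to $s'$ with plan mass $\nu(1+\lambda/2)$. Increase the mass of $s'$ by $\nu(1+\lambda/2)/\vartheta(r')$, and renormalize the data and the plan together.

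Condition (4) still holds. The density at the new point lies strictly between $1$ and $1+\lambda$, so every minimizer has margin $m$ there. The first condition in (4) then fixes the other two margins of the block.

If $R=0$, there are no type II blocks and $R^*_m$ remains $0$. If $R>0$, decrease $\tau$ by an arbitrarily small amount. The additions change the risk bound and the accuracy by $O(\nu)$, so a sufficiently small $\nu$ completes the construction. ∎

### B.6 Proof of Proposition 1

The points $x_k$ are $2m$ apart, so the classifier that returns the label of the nearest $x_k$ has risk $2/(q+1)$. Put $D=\sqrt2m$ and $\mu=1/(q+1)$. We solve each binary problem by checking (4) for a measure $\gamma$ as in (1).

*Class $k<q$.* The allowed marginal masses are $[1,1+\lambda\mu]$ at $x_k$, $[2/q,2/q+2\lambda\mu]$ at $0$, and $[1/q,1/q+\lambda\mu]$ at each other $x_j$. From $x_k$, send $1/q$ to each other $x_j$ and $2/q+\lambda\mu$ to $0$. The values
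$$f_k(x_k)=D-m,\qquad f_k(0)=-m,\qquad f_k(x_j)=D-3m$$
are 1-Lipschitz on the data, extend to $\Omega$, and satisfy (4). The mass at $0$ is interior to its interval, so every minimizer has $f_k(0)=-m$. The first condition in (4) then forces $f_k(x_k)=D-m$.

*Class $q$.* The allowed masses are $[1,1+2\lambda\mu]$ at $0$ and $[\frac1{q-1},\frac1{q-1}+\lambda\mu]$ at each $x_k$. Send $(1+2\lambda\mu)/(q-1)$ from $0$ to each $x_k$. This mass is interior to its interval because $q\ge4$. As before, the values $f_q(x_k)=-m$ and $f_q(0)=D-m$ satisfy (4) and are forced.

Comparing $f_k$ with $f_q$ shows that every example has margin at most $D/2<m$. ∎

### B.7 Proof of Proposition 2

Let $\pi$ be optimal, let $r=M_f$, and let $e=e_h$ at radius $m$. By (10), $\delta=J+\int\zeta\,dP$, where
$$J=\tfrac12\int(d-r-r')\,d\pi,\qquad \zeta=(w_y+\lambda-\theta)(m-r)_++(\theta-w_y)(r-m)_+ .$$
Let $\varphi$ be $(m-r)/t$ clipped to $[-1,1]$, and put $u=\min\{\varphi,1-2e\}$. We claim that
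$$u+u'\le(d-r-r')/t\qquad\text{on }\Gamma.$$
The right side is nonnegative by Lemma 1(a). If $d<2m$, the left side is nonpositive by (15). If $d\ge2m$, we use that clipping is odd, nondecreasing and 1-Lipschitz:
$$u+u'\le\varphi+\varphi'\le(2m-r-r')_+/t\le(d-r-r')/t.$$
By (9), the claim gives $\int u\theta\,dP\le J/t$.

On the other hand, $u\ge-1$, $u\ge\varphi-2e$ and $0\le\theta-w_y\le\lambda$. Therefore
$$u\theta\ge-w_y+(\theta-w_y)\varphi-2\lambda e\ge-w_y+\lambda\varphi_+-\zeta/t-2\lambda e .$$
Integration gives $\lambda\int\varphi_+\,dP\le\bar w+2\lambda\int e\,dP+\delta/t$. Since $\varphi_+=1$ where $r\le m-t$, the first assertion follows by taking the infimum over $h$. For the second, set $\delta=0$ and let $t\downarrow0$. ∎

### B.8 Proof of Corollary 1

Let $P_N$ be the empirical measure. For every fixed $h$,
$$P_N(M_{\hat f}\ge m)\ge\frac{1+\lambda}{2+\lambda}\Big(1-2\int e_h\,dP_N\Big). \tag{16}$$
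In the first case of the statement, this follows from Theorems 1 and 4. In the second case it is immediate.

By Lemma 1(a), the sample points of a cell $C$ that have margin at least $m$ share one label $k$. If there is such a point, then $M_{\hat f}(\cdot,k)\ge m-t$ on all of $C$. Hence
$$P(M_{\hat f}\ge m-t)\ge P_N(M_{\hat f}\ge m)-\sum_C\max_k\big|(P_N-P)(C\times\{k\})\big|.$$
Bound each maximum by the Euclidean norm over $k$. By Jensen's inequality and the binomial variance, its expectation is at most $\sqrt{P(X\in C)/N}$. By Cauchy–Schwarz, these terms sum to at most $\sqrt{K/N}$. Take expectations in (16) and optimize over $h$. ∎

### B.9 Proof of Proposition 3

For $g\in\mathcal G$ and $y\ne y'$,
$$C_g(s)+C_g(s')\le\langle\mathbf e_y-\mathbf e_{y'},\,g(x)-g(x')\rangle/\sqrt2\le d(x,x').$$
Lemma 1(b) then gives the first assertion.

For the second, we may take $f$ reduced. Then
$$\sum_k|f_k(x)_+-f_k(x')_+|\le d(x,x').$$
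Indeed, if label $j$ wins at $x$, the sum equals $|f_j(x)-f_j(x')|$. The vectors $\mathbf u_k=\frac{\sqrt2}{\kappa}(\mathbf e_k-\frac1q\mathbf 1)$ have norm one, so $g=\sum_k(f_k)_+\mathbf u_k$ belongs to $\mathcal G$. Direct evaluation gives $C_g=M_f/\kappa$.

For $q=2$, we have $\kappa=1$ and optimality follows from the first assertion. For $q\ge3$, take two points $z,x$ at distance $1$. Let $P$ be uniform on $(z,1),\dots,(z,q),(x,1)$. By Lemma 1(b), some $f$ has margins at least $0,\dots,0,1$, so its mean margin is at least $1/(q+1)$.

Now let $g\in\mathcal G$ and $\omega=\max_kg_k(z)-\min_kg_k(z)$. At $z$, the certificates of the two largest scores cancel, the others are nonpositive, and the smallest is $-\omega/\sqrt2$. So $\sum_kC_g(z,k)\le-\omega/\sqrt2$. With $\xi=(1,-\frac1{q-1},\dots,-\frac1{q-1})$, we also have
$$\sqrt2\,C_g(x,1)\le\langle\xi,g(x)\rangle\le\omega+\|\xi\|=\omega+\sqrt2/\kappa .$$
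The mean of $C_g$ is therefore at most $1/(\kappa(q+1))$. ∎

### B.10 Proof of Proposition 4

**The margin loss is pairwise.** Subadditivity gives one inequality, and settles the case $V_\ell(\mu)=\infty$. Otherwise, take an optimal plan for $\mu$; Theorem 2 extends to finite measures by scaling. For each unordered pair with $\pi(s,s')>0$, form the measure
$$\pi(s,s')\big(\delta_s/\theta(s)+\delta_{s'}/\theta(s')\big).$$
Together with the atoms of $\mu$ where $\theta=0$, these measures sum to $\mu$. The corresponding parts of $\pi$ are plans for these pieces, and their costs sum to $\mathcal C(\pi)=V_\ell(\mu)$. Applying (3) to each piece gives the other inequality.

**Reduction to $V_\Lambda=V_\ell$.** Symmetry and monotonicity give $\Lambda(u)\ge\ell(\min_ku_k)$, so $V_\Lambda\le V_\ell$. For a measure with at most two atoms, choose two labels that include those of the atoms. Lowering all other scores by $t\to\infty$ shows that $V_\Lambda\ge V_\ell$ on this measure. Hence $\Lambda$ is pairwise if and only if $V_\Lambda=V_\ell$ on all finitely supported measures.

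**Sufficiency of (8).** Under (8), the two losses agree on reduced scores. Lemma 1(c) then gives $V_\Lambda\ge V_\ell$.

**Necessity of (8).** For a score vector $v\in\mathbb R^q$, let $\Lambda_k(v)$ be its loss for label $k$. Define
$$E_\Lambda=\{t\in\mathbb R^q:\ \text{for some }v,\ \Lambda_k(v)\le t_k\text{ for all }k\},$$
and define $E_\ell$ in the same way from the margin loss. Both sets are convex and upward closed. The equality $V_\Lambda=V_\ell$ for measures at a single location says that every nonnegative linear form has the same infimum on both. By separation, they have the same closure.

For $r\ge0$, the scores $2r\mathbf e_1$ show that $t=(\ell(r),\ell(-r),\dots,\ell(-r))$ lies in $E_\ell$. So there are vectors $v^j$ with $\Lambda_k(v^j)\le t_k+o(1)$. For each $k\ne1$, this gives
$$\ell\Big(\frac{v^j_1-v^j_k}2\Big)\le\ell(r)+o(1),\qquad \ell\Big(\frac{v^j_k-v^j_1}2\Big)\le\ell(-r)+o(1).$$
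Since $\ell$ is strictly decreasing, $(v^j_1-v^j_k)/2\to r$. By continuity, $\Lambda(r,\dots,r)\le\ell(r)$ and $\Lambda(-r,0,\dots,0)\le\ell(-r)$. The reverse inequalities follow from $\Lambda(u)\ge\ell(\min_ku_k)$. ∎
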